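# Instance-Optimal Learning for Structured Bandits at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit problems whose unknown reward distributions lie in a known convex set of dimension $d$. Optimality for such problems is usually measured against the Graves–Lai bound, which is asymptotic and can be misleading at realistic horizons. We show that, at every instance and every horizon, the difficulty of the problem is set by a single pair of nearby instances and is given by an explicit formula. The formula is a local minimax lower bound for all policies, and a pointwise lower bound on the regret that any policy can certify. One anytime policy, CHIP, matches it up to a factor $d^4$ and two logarithms. The set of arms may be infinite, rewards need not be observed, and no unique optimal arm, positive gap or interior instance is required. As a consequence, we determine the minimax regret of every such problem up to the same factors, including linear partial monitoring with any compact action set. For centered problems the same formula gives the adversarial minimax regret. For semialgebraic problems, the possible regret exponents are exactly $1$ and the rationals in $[0,2/3]$.

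## 1. Introduction

A decision-maker often knows that the rewards of different arms are related. Van Parys and Golrezaei (2020) model this knowledge by a convex set $\mathcal P$ of reward distributions. Their policy DUSA has regret close to $C(P)\log T$ as the horizon $T$ grows, where $C(P)$ is the optimal constant of Graves and Lai (1997) at the true instance $P$.

Such a guarantee does not tell the decision-maker what to expect at a given horizon. The terms neglected by the limit can dominate for an extremely long time, and in general they cannot be removed (Marinov et al. 2022, Wagenmaker and Foster 2023). With a continuum of arms, such as prices or doses, the regret need not be logarithmic at all. *What quantity governs the regret of a given structured bandit at a given horizon, and can one policy attain it everywhere?*

**A formula for the difficulty of an instance.** Let $\Delta(x,Q)$ be the suboptimality gap of arm $x$ under instance $Q$. Let $h_x$ be the squared Hellinger distance between the observations of arm $x$ under two instances. Our answer is the *pair modulus*
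$$
\omega_T(P)=\sup_{Q,Q'\in\mathcal P}\ \min_{x}\ \frac{\Delta(x,Q)+\Delta(x,Q')}{h_x(P,Q)+h_x(P,Q')+1/T}. \tag{1}
$$
It involves two alternatives and one arm. No allocation or prior has to be optimized.

**A policy that matches it.** We prove that $\omega_T(P)$ is a lower bound (Theorem 1). We then give a policy whose regret is $O(1+d^4\omega_T(P)\log^2(2dT))$ for all $P$ and $T$ at once (Theorem 2). The key step is geometric: every compact convex set of instances contains two points that witness the worst-case regret of all arms simultaneously (Lemma 1).

**Consequences.**

1. When $\omega_T(P)$ stays bounded and the gaps are bounded away from zero, the regret is $O(\log T)$. In linear bandits whose best mean dominates in absolute value, it is controlled at every horizon by the Graves–Lai constant and the inverse of the best mean. The smallest gap enters only through a logarithm.
2. Le Cam's two-point method is tight, up to the factors above, for the minimax regret of every problem in our class.
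3. For centered problems, an adversary who changes the instance in every round gains at most a factor $O(d^2\log T)$ over the hardest fixed pair (Theorem 3).
4. The classification of stochastic partial monitoring games extends from finite to semialgebraic action sets (Theorem 4).

We do not recover the sharp constant $C(P)$. Our bounds lose a polynomial in $d$, and some such loss is unavoidable for the formula (1).

## 2. Related Work

Asymptotic instance optimality goes back to Lai and Robbins (1985) and Graves and Lai (1997). General policies are given by Combes et al. (2017), Van Parys and Golrezaei (2020), Degenne et al. (2020) and Dong and Ma (2022). They assume finitely many arms and a unique optimal arm. The closest non-asymptotic results are those of Kirschner et al. (2021) for linear bandits and Wagenmaker and Foster (2023) for general classes. These keep the sharp constant, but their remainder terms are polynomial in the inverse gap. Marinov et al. (2022) show that finite-time optimality is not uniquely defined, and adopt a local minimax notion for feedback graphs.

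The decision-estimation coefficient bounds the minimax regret of general classes (Foster et al. 2021, 2023). With observed rewards and growth conditions on the coefficient, its upper and lower bounds differ mainly by an estimation complexity, which Chen et al. (2024) reduce for convex classes. Our lower bound is a stopped two-point version of the same change-of-measure argument. What is new is that two points suffice, instance by instance and without growth conditions.

Finite partial monitoring games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al. 2014). Kirschner et al. (2020, 2023) extend this classification to linear games with finitely many actions, and give upper bounds for some infinite action sets. Lattimore (2022) characterizes the exponent by an information ratio when actions are finite and outcomes are infinite. We know of no earlier matching bounds for general infinite action sets.

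Two-point moduli are classical in estimation over convex classes (Donoho and Liu 1991), and their local form is due to Cai and Low (2015). Certificates are used by Dann et al. (2019) and Bachoc et al. (2021). Our rule for choosing arms is a relative of information-directed sampling (Russo and Van Roy 2018). Our count of exploration phases is a scale-free form of the eluder argument (Russo and Van Roy 2013). Theorem 3 combines the pair idea with the Bayesian potential method of Lattimore and Szepesvári (2019) and with self-concordant barriers, which Abernethy et al. (2008) introduced to bandits.

## 3. Structured Bandit Problems

**Setup.** An instance is a point $P$ of a known compact convex set $\mathcal P\subset\mathbb R^d$. The arms form a compact metric space $X$. The mean reward $\mu(x,P)$ is continuous, and affine in $P$. We assume that the gaps
$$\Delta(x,P)=\max_{y\in X}\mu(y,P)-\mu(x,P)$$
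are at most $1$. Pulling $x$ produces an independent observation with law $P(x)$. We allow either of two feedback models.

* **Mixture feedback.** $P(x)$ is a distribution on a measurable space $O$. It is affine in $P$ and jointly continuous in total variation.
* **Gaussian feedback.** $P(x)=\mathcal N(b_x+B_xP,I)$, where $b_x$ and $B_x$ are continuous in $x$, and $\|B_x(P-Q)\|\le1$ for all $P,Q\in\mathcal P$.

We write $h_x(P,Q)=1-\int\sqrt{dP(x)\,dQ(x)}$. Total variation is at most $\sqrt{2h_x}$, and $\sqrt{h_x}$ satisfies the triangle inequality. Under Gaussian feedback,
$$\tfrac19\|B_x(P-Q)\|^2\le h_x(P,Q)\le\tfrac18\|B_x(P-Q)\|^2. \tag{2}$$

We say that *rewards are observed* if $|\mu(x,P)-\mu(x,Q)|^2\le9h_x(P,Q)$ for all $x,P,Q$. This holds when the reward is a $[0,1]$-valued function of the observation, or a coordinate of a Gaussian observation.

**Regret.** A possibly randomized policy pulls $x_1,x_2,\dots$. Put
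$$R_T(P)=\sum_{t\le T}\Delta(x_t,P),\qquad \mathrm{Reg}(T,P)=\mathbb E_P[R_T(P)].$$

A policy that always pulls the same arm has zero regret at some instances, so any pointwise lower bound must exclude lucky guesses. The usual restriction to uniformly good policies does so only in the limit. The following requirement does so at every horizon.

**Definition 1 (Self-certifying policy).** A policy is *self-certifying* if it announces a number $U_t$ together with $x_t$, the sequence $U_t$ is nondecreasing, and
$$\Pr\nolimits_P[R_t(P)\le U_t\text{ for all }t]\ge7/8\qquad\text{for every }P\in\mathcal P.$$

Throughout, $c$ denotes an absolute constant. All optimizers used by our policies are optimizers of continuous functions on compact sets, and are selected measurably.

### 3.1. Examples of Structured Bandits

1. *Convex sets of reward distributions.* Mixture feedback with finite $X$ and $O$ contains the model of Van Parys and Golrezaei (2020), with $d\le|X|(|O|-1)$. This covers their linear, Lipschitz, convex, dispersion and divergence bandits. Infinite reward sets are allowed whenever $\mathcal P$ is finite-dimensional.
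2. *Linear bandits.* Take Gaussian feedback with $\mu(x,P)=B_xP=\langle x,P\rangle$ on any compact set $X\subset\mathbb R^d$.
3. *Partial monitoring.* Gaussian feedback with $B_x$ unrelated to $\mu$ is linear partial monitoring. Mixture feedback on a simplex contains stochastic partial monitoring with finitely many outcomes.

## 4. Regret Lower Bound

Let $\omega_T(P;Q,Q')$ denote the minimum over $x$ in (1). Its numerator is the regret that one pull causes under the two alternatives. Its denominator is the progress that the pull makes, either toward distinguishing them from $P$ or toward the end of the horizon. Note that $\omega_T(P)$ is nondecreasing in $T$.

**Theorem 1 (Regret Lower Bound).** Fix $P\in\mathcal P$ and $T\ge1$.

1. For every policy and all $Q,Q'\in\mathcal P$, there is a stopping time $\sigma\le T$ with the following two properties. The laws under $Q$ and $Q'$ of the history up to the choice of $x_\sigma$ are within total variation $1/8$ of its law under $P$. Moreover,
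$$\max_{Z\in\{Q,Q'\}}\mathbb E_Z[R_\sigma(Z)]\ge\omega_T(P;Q,Q')/700.$$
2. Every self-certifying policy satisfies $\Pr_P[U_T\ge\omega_T(P)/256]\ge1/2$.

The proof is in Appendix A. Part 1 says that every policy loses order $\omega_T(P)$ on some instance before it can tell that instance from $P$. Part 2 is a bound at $P$ itself. Our main result is the converse.

**Main Result (Informal).** One self-certifying policy has regret and certificate at most $\omega_T(P)$, up to $d^4$ and logarithmic factors, at every instance and every horizon.

### 4.1. Relation to Gaps and to the Graves–Lai Constant

The Graves–Lai program also weighs regret against information. It considers only alternatives that agree with $P$ on the optimal arm, and it counts only the regret under $P$. The modulus drops both restrictions, because at a finite horizon the optimal arm still has to be found.

For a linear bandit with finitely many arms and a unique optimal arm $x^\star$, let $C(P)$ be the usual Graves–Lai constant for the parameter space $\mathbb R^d$ (Lattimore and Szepesvári 2017). It is the infimum of $\sum_{x\ne x^\star}\e(x)\Delta(x,P)$ over all $\eta\ge0$ such that
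$$
\sum_{x\ne x^\star}\eta(x)\langle x,u\rangle^2\ \ge\ 2\max_{y\ne x^\star}\frac{\langle x^\star-y,u\rangle^2}{\Delta(y,P)^2}\qquad\text{whenever }\langle x^\star,u\rangle=0. \tag{3}
$$

**Proposition 1.** Suppose that rewards are observed.

1. We have $\omega_T(P)\le12\sqrt T$. If all arms but one have gap at least $\gamma>0$ at $P$, then also $\omega_T(P)\le144/\gamma$.
2. In a linear bandit as above, let $\mu^\star=\langle x^\star,P\rangle>0$ and suppose $|\langle x,P\rangle|\le\mu^\star$ for all $x$. Then $\omega_T(P)\le648\,(C(P)+1/\mu^\star)$ for all $T$.

The proof is in Appendix B. The condition $|\langle x,P\rangle|\le\mu^\star$ holds if the means are nonnegative or the arm set is symmetric.

## 5. High-Level Ideas of the Policy

The policy maintains a compact convex set $\mathcal C\subseteq\mathcal P$ of plausible instances. For each arm, define its worst-case regret and its width by
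$$\bar\Delta(x)=\max_{Q\in\mathcal C}\Delta(x,Q),\qquad w(x)=\max_{Q,Q'\in\mathcal C}h_x(Q,Q').$$
The analysis rests on three facts.

### 5.1. Two Instances Witness the Regret of All Arms

**Lemma 1.** Every nonempty compact convex set $\mathcal C\subseteq\mathcal P$ contains points $Q_1,Q_2$ such that
$$\bar\Delta(x)\le d(d+1)\big(\Delta(x,Q_1)+\Delta(x,Q_2)\big)\qquad\text{for all }x\in X.$$

*Proof.* Let $\bar Q$ be the centroid of $\mathcal C$ within its affine hull. By the Minkowski–Radon inequality, the point $Q^\circ=\bar Q-(Q-\bar Q)/d$ lies in $\mathcal C$ for every $Q\in\mathcal C$. Note that $Q+dQ^\circ=(d+1)\bar Q$.

Let $y$ be an optimal arm at $\bar Q$. Let $Q_1$ maximize $\Delta(y,\cdot)$ on $\mathcal C$, let $D$ be the maximum, and put $Q_2=Q_1^\circ$.

Fix $x$ and consider the affine function $g=\mu(y,\cdot)-\mu(x,\cdot)$. We have $\Delta(x,\cdot)=\Delta(y,\cdot)+g$. Hence $g(\bar Q)\ge0$, and $g\ge-D$ on $\mathcal C$. On the one hand,
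$$\Delta(x,Q_1)+d\,\Delta(x,Q_2)\ge D+(d+1)g(\bar Q).$$
On the other hand, every $Q\in\mathcal C$ satisfies
$$\Delta(x,Q)=\Delta(y,Q)+(d+1)g(\bar Q)-d\,g(Q^\circ)\le(d+1)\big(D+g(\bar Q)\big).$$
The two displays give the claim. ∎

If $P\in\mathcal C$, then $h_x(P,Q_i)\le w(x)$. Applying (1) to the pair $Q_1,Q_2$ therefore gives, for every $\tau\ge1$,
$$\min_{x}\frac{\bar\Delta(x)}{w(x)+1/\tau}\le4d^2\,\omega_\tau(P). \tag{4}$$
The left side can be computed without knowing $P$. This is why one policy can adapt to all instances.

### 5.2. One Statistic Cuts the Plausible Set

**Lemma 2.** Let $Q,Q'\in\mathcal C$ attain $w=w(x)>0$. There is a statistic $f$ of the observation with the following properties.

1. Its mean $m(Z)=\mathbb E_{Z(x)}f$ is affine in $Z$ and varies by at most $2$ on $\mathcal P$.
2. $m(Q)-m(Q')\ge2w$.
3. For $Z\in\mathcal C$ and $0<\varepsilon\le1$, the average $\hat f$ of $n$ samples satisfies
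$$\Pr\nolimits_Z[|\hat f-m(Z)|>\varepsilon w]\le2e^{-n\varepsilon^2w/26}.$$

### 5.3. Few Cuts Are Possible

Put $\Lambda(M)=d\log_2(6d^3M^2)$ for $M\ge1$.

**Lemma 3.** Let $\ell_1,\dots,\ell_N$ be linear functionals on $\mathbb R^d$ and let $u_1,\dots,u_N\in\mathbb R^d$. Suppose that $\ell_j(u_j)\ge1$ for all $j$, that $|\ell_i(u_j)|\le1/\sqrt{6d}$ for $i<j$, and that $|\ell_i(u_j)|\le M$ for all $i,j$. Then $N\le\Lambda(M)$.

Lemmas 2 and 3 are proved in Appendix C.

## 6. Cheapest Information Policy (CHIP)

> **Algorithm 1 (CHIP).** *Input:* $\delta\in(0,1/8]$.
>
> **Initialization.** Set $\mathcal C=\mathcal P$, $\tau=1$, $k=0$ and $U=0$.
>
> Repeat the following phase.
>
> * **Arm selection.** Choose $x$ minimizing $\bar\Delta(x)/(w(x)+1/\tau)$. Each pull in this phase adds $\bar\Delta(x)$ to the certificate $U$.
> * **Exploitation.** If $w(x)\le1/\tau$, pull $x$ for $\tau$ rounds and double $\tau$.
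> * **Exploration.** Otherwise, increase $k$ by one and pull $x$ for $\lceil156\,d\log(4k^2/\delta)/w(x)\rceil$ rounds. With the statistic of Lemma 2, replace $\mathcal C$ by
> $$\{Z\in\mathcal C:\ |m(Z)-\hat f|\le w(x)/\sqrt{6d}\},$$
> unless this set is empty.

For guarantees in expectation we use *CHIP with restarts*. Its $j$-th run, for $j=0,1,\dots$, lasts $T_j=(2d)^{2^j}$ rounds and uses $\delta=T_j^{-2}$. Neither version needs to know the horizon.

**Theorem 2 (Regret Bound of CHIP).** Let $P\in\mathcal P$ be arbitrary.

1. With probability at least $1-\delta$, simultaneously for all $T$, CHIP starts at most $2\Lambda(T)$ phases by round $T$ and satisfies
$$R_T(P)\le U_T\le c\,d^4\,\omega_T(P)\,\log(2dT)\,\log\frac{d\log(2dT)}{\delta}.$$
2. Let $\gamma(P)$ be the infimum of the positive gaps at $P$. Put $M=\min\{T,\,1+8d^2\omega_T(P)/\gamma(P)\}$, with $M=T$ if $\gamma(P)=0$. For all $T$, CHIP with restarts satisfies
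$$\mathrm{Reg}(T,P)\le1+c\,d^4\,\omega_T(P)\,\log(2dT)\,\log(2dM).$$

The proof is in Appendix D. By Theorem 1, no self-certifying policy can improve on part 1 by more than the displayed factors. This holds even for a policy designed for the particular $P$ and $T$.

For the linear bandits of Proposition 1, put $C'=C(P)+1/\mu^\star$. Part 2 gives, at every horizon,
$$\mathrm{Reg}(T,P)\le1+c\,d^4\,C'\log(2dT)\log\big(2d(1+C'/\gamma(P))\big).$$

**Remark 1 (Computation).** Suppose that $X$ and $O$ are finite. Let $p_o^-$ and $p_o^+$ be the smallest and largest probabilities of outcome $o$ under arm $x$ on $\mathcal C$. Replace $w(x)$ by
$$\tilde w(x)=\max_o\tfrac12\big(\sqrt{p_o^+}-\sqrt{p_o^-}\big)^2,$$
so that $\tilde w\le w\le|O|\tilde w$. For a maximizing $o$, use the statistic
$$f=\frac{\sqrt{p_o^+}-\sqrt{p_o^-}}{\sqrt{p_o^+}+\sqrt{p_o^-}}\,\mathbf 1_{\{o\}}.$$
On $\mathcal C$ its mean varies by $2\tilde w$ and its second moment is at most $2\tilde w$, so the conclusions of Lemma 2 hold for $\tilde w$. Theorem 2 then holds with $|O|\omega_T(P)$ in place of $\omega_T(P)$. Each phase optimizes at most $|X|^2+2|X||O|$ linear functions over the intersection of $\mathcal P$ with a box.

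**Remark 2 (What cannot be improved).** Convexity is needed. Take three instances and three arms with no feedback, where arm $i$ has gap $1$ in instance $i$ and gap $0$ otherwise. Every pair of instances shares an optimal arm, so $\omega_T=0$. Yet every policy has regret at least $T/3$ on some instance.

A factor of order $d\log T$ is also needed in part 2. Take $d$ unrelated Bernoulli arms with best mean $1/2$ and all other gaps equal to $\gamma\le1/4$. Then $\omega_T\le144/\gamma$, while the bound of Lai and Robbins (1985) has order $d\log(T)/\gamma$.

## 7. Minimax Regret

Let $\mathrm{Reg}^\star(T)$ be the infimum over policies of $\sup_P\mathrm{Reg}(T,P)$, and put
$$S_T=\sup_{Q,Q'\in\mathcal P}\ \min_x\ \frac{\Delta(x,Q)+\Delta(x,Q')}{h_x(Q,Q')+1/T}.$$
Taking $P=Q$ in (1), and using the triangle inequality, gives $S_T\le\sup_P\omega_T(P)\le2S_T$. Theorems 1 and 2 now yield the following.

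**Corollary 1.** For every problem of Section 3,
$$S_T/700\le\mathrm{Reg}^\star(T)\le1+c\,d^4S_T\log^2(2dT).$$

**Example 1.** Let $X=\mathcal P=[-1,1]$ and $\mu(x,P)=(xP-|x|^p/p)/4$, where $1<p\le2$. The reward is observed in unit Gaussian noise. The calculation in Appendix F gives $S_T\asymp T^{p/(p+2)}$, which is therefore the minimax rate up to logarithms.

Now let an adversary fix a sequence $P_1,\dots,P_T\in\mathcal P$, with $P_t$ used in round $t$. Regret is the expectation of $\max_x\sum_t[\mu(x,P_t)-\mu(x_t,P_t)]$, and $\mathrm{Reg}^\star_{\rm adv}(T)$ is its minimax value.

Call the problem *centered* if $\mathcal P=-\mathcal P$ and all arms have the same mean at $P=0$. Linear partial monitoring with parameters in a ball around the origin is centered, whatever its action set.

**Theorem 3 (Adversarial Regret).** For every centered problem,
$$S_T/700\le\mathrm{Reg}^\star(T)\le\mathrm{Reg}^\star_{\rm adv}(T)\le1+c\,d^2S_T\log(2T).$$

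The proof, in Appendix E, uses the minimax theorem and does not produce an efficient policy.

Finally, call the problem *semialgebraic* if $X$, $\mathcal P$ and $\mu$ are semialgebraic, and so is the map $x\mapsto B_x$ or, for finite $O$, the map $(x,P)\mapsto P(x)$.

**Theorem 4 (Classification).** In a semialgebraic problem, either one arm is optimal at every instance, or there is a rational number $\alpha\in[0,2/3]\cup\{1\}$ such that
$$\mathrm{Reg}^\star(T)=\Omega(T^\alpha)\qquad\text{and}\qquad\mathrm{Reg}^\star(T)=O(T^\alpha\log^2T).$$
Every such $\alpha$ occurs, already for $d=1$.

The proof is in Appendix F.

## 8. Concluding Remarks

Under convex structural information, one pair of alternatives determines the attainable regret up to dimension and logarithmic factors. This holds at every instance and horizon, and the same policy covers logarithmic and polynomial regret.

Three questions remain open. The first is the best power of $d$ in Theorem 2. The second is whether its two logarithms can be reduced to one. The third is whether Theorem 3 holds without the centering assumption.

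## Appendix A. Proof of Theorem 1

Write $\omega=\omega_T(P;Q,Q')$ and $\varepsilon=1/128$. Let $\sigma$ be the first round $t$ with
$$\sum_{s\le t}\big(h_{x_s}(P,Q)+h_{x_s}(P,Q')+1/T\big)\ge\varepsilon.$$
Then $\sigma\le T$, and on every path
$$R_\sigma(Q)+R_\sigma(Q')\ge\omega/128. \tag{5}$$

The stopped history consists of the policy's internal randomness, the arms $x_1,\dots,x_\sigma$, and the observations $o_1,\dots,o_{\sigma-1}$. The Hellinger affinity of its laws under $P$ and $Q$ is $\mathbb E_P[L]$, where
$$L=\prod_{s<\sigma}\sqrt{\frac{dQ(x_s)}{dP(x_s)}(o_s)}$$
and the densities are those of the absolutely continuous parts.

The event $\{s<\sigma\}$ is known before $o_s$ is drawn, and the $s$-th factor has conditional mean $1-h_{x_s}(P,Q)$. Hence $L/\prod_{s<\sigma}(1-h_{x_s}(P,Q))$ has mean one. The product in the denominator is at least $1-\varepsilon$, so $\mathbb E_P[L]\ge1-\varepsilon$. The total variation is thus at most $\sqrt{2\varepsilon}=1/8$. The same holds for $Q'$.

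**Part 1.** By (5), some $Z\in\{Q,Q'\}$ has $\Pr_P[R_\sigma(Z)\ge\omega/256]\ge1/2$. This event has probability at least $3/8$ under $Z$, and $3/2048>1/700$.

**Part 2.** The event $\{R_\sigma(Q)\le U_\sigma\}$ is determined by the stopped history. It has probability at least $7/8$ under $Q$, hence at least $3/4$ under $P$. The same holds for $Q'$. With probability at least $1/2$ under $P$ both events occur, and then (5) gives $U_T\ge\omega/256$. Now let $\omega$ increase to its supremum over pairs. ∎

## Appendix B. Proof of Proposition 1

**Part 1.** Fix $Q,Q'$. Let $x^\star,y,y'$ be optimal arms for $P,Q,Q'$, respectively. Put
$$D=\max\{\Delta(x^\star,Q),\Delta(x^\star,Q')\}.$$
If $D=0$, the arm $x^\star$ shows that $\omega_T(P;Q,Q')=0$. So assume $D>0$.

Let $E$ be the largest value of $|\mu(x,Z)-\mu(x,P)|$ over $x\in\{x^\star,y,y'\}$ and $Z\in\{Q,Q'\}$. Each of the three arms has gap at most $2E$ under $P$, and hence at most $4E$ under $Q$ and under $Q'$. Using an arm that attains $E$,
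$$\omega_T(P;Q,Q')\le\frac{8E}{E^2/9+1/T}\le\min\{12\sqrt T,\ 72/E\}.$$
Since $D>0$, one of $y,y'$ differs from $x^\star$. Under the gap assumption this gives $\gamma\le2E$, which proves part 1. We also have $D\le2E$, so
$$\omega_T(P;Q,Q')\le144/D. \tag{6}$$

**Part 2.** Write $\Delta(x)=\Delta(x,P)$ and $C=C(P)$, and again assume $D>0$. Let $s$ be the maximum of $|\langle x^\star-x,Z-P\rangle|/\Delta(x)$ over $x\ne x^\star$ and $Z\in\{Q,Q'\}$. Since $D>0$, we have $s>1$. Say the maximum is attained at $Z=Q$. Write
$$Q-P=\beta P+u,\qquad\langle x^\star,u\rangle=0.$$

*Case $|\beta|>s/2$.* Here $D\le s\max_x\Delta(x)\le2s\mu^\star$. By (2), $h_{x^\star}(P,Q)\ge(s\mu^\star)^2/36$. The arm $x^\star$ gives $\omega_T(P;Q,Q')\le144/\mu^\star$.

*Case $|\beta|\le s/2$.* Here $\max_{x\ne x^\star}|\langle x,u\rangle|/\Delta(x)$ lies between $s/2$ and $3s/2$. By (3), we have $C>0$, and some arm $x\ne x^\star$ satisfies
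$$\frac{s^2\Delta(x)}{2C}\le\langle x,u\rangle^2\le\frac94s^2\Delta(x)^2.$$
In particular $\Delta(x)\ge2/(9C)$. If $D\ge\Delta(x)$, then (6) gives the bound $648C$.

Suppose instead that $D<\Delta(x)$. Under each of $Q,Q'$, both $x$ and $x^\star$ have gap at most $D+(1+s)\Delta(x)\le3s\Delta(x)$. Since $|\langle x,P\rangle|\le\mu^\star$,
$$|\langle x,u\rangle|\le|\langle x,Q-P\rangle|+|\langle x^\star,Q-P\rangle|.$$
By (2), one of these two arms has $h(P,Q)\ge s^2\Delta(x)/(72C)$. That arm gives the bound $432C$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Under mixture feedback, let $q,q',z$ be densities of $Q(x),Q'(x),Z(x)$. Put $f=(q-q')/(q+q')$, with $0/0=0$. Then $|f|\le1$, which gives property 1. Moreover,
$$m(Q)-m(Q')=\int\frac{(q-q')^2}{q+q'}\in[2w,4w],$$
because $q+q'\le(\sqrt q+\sqrt{q'})^2\le2(q+q')$. For $Z\in\mathcal C$,
$$\int f^2z\le2\int f^2q+2\int(\sqrt z-\sqrt q)^2\le8w+4w.$$
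Bernstein's inequality bounds the probability in property 3 by $2\exp(-n\varepsilon^2w^2/(24w+4\varepsilon w/3))$, which suffices.

Under Gaussian feedback, put $v=B_x(Q-Q')$ and $f(o)=\langle v,o\rangle/4$. The mean varies by at most $1/4$ on $\mathcal P$. By (2), we have $m(Q)-m(Q')=\|v\|^2/4\ge2w$, and the variance $\|v\|^2/16$ is at most $w$. The Gaussian tail bound gives property 3. ∎

**Proof of Lemma 3.** Among the $u_j$, choose a basis of their span with the largest volume. By Cramer's rule, the coordinates of every $u_j$ in this basis lie in $[-1,1]$. The dual coordinates of every $\ell_i$ lie in $[-M,M]$. Pad all these vectors with zeros to length $d$, and define
$$V_0=I/d,\qquad V_j=\Big(1-\frac1{2d}\Big)V_{j-1}+\frac1{2d}\,\big(6d\,\ell_j\ell_j^\top\big).$$

The matrix $V_{j-1}$ is a convex combination of $I/d$ and the matrices $6d\,\ell_i\ell_i^\top$ with $i<j$. Hence $u_j^\top V_{j-1}u_j\le1$. Since $\ell_j(u_j)\ge1$, the Cauchy–Schwarz inequality gives $\ell_j^\top V_{j-1}^{-1}\ell_j\ge1$. Therefore
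$$\det V_j\ge\Big(1-\frac1{2d}\Big)^d(1+3)\det V_{j-1}\ge2\det V_{j-1}.$$
All eigenvalues of $V_N$ are at most $6d^2M^2$, so $2^N\le(6d^3M^2)^d$. ∎

## Appendix D. Proof of Theorem 2

**The true instance survives.** Suppose $P\in\mathcal C$ when the $k$-th exploration phase starts. Lemma 2, with $\varepsilon^2=1/(6d)$, shows that this phase removes $P$ with conditional probability at most $\delta/(2k^2)$. So with probability at least $1-\delta$, every cut retains $P$. We work on this event. It gives $R_T(P)\le U_T$ for all $T$.

**Number of phases.** Fix $T$ and consider the phases that start by round $T$. After $j$ completed exploitation phases we have $\tau=2^j$, and at least $2^j-1$ rounds have passed. Hence $\tau\le T$ in all these phases, and at most $1+\log_2T\le\Lambda(T)$ of them exploit.

For the $k$-th exploration phase, let $w_k$ be its width and let $u_k=Q-Q'$ be the difference of its pair. Let $\ell_k$ be the linear part of $m/(2w_k)$. Lemma 2 gives $\ell_k(u_k)\ge1$ and $|\ell_k(u_j)|\le1/w_k\le T$ for all $j$. Later pairs lie in the set retained by the $k$-th cut, so $|\ell_k(u_j)|\le1/\sqrt{6d}$ for $j>k$. By Lemma 3, at most $\Lambda(T)$ phases explore.

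**Cost of a phase.** Put $\rho=4d^2\omega_T(P)$ and $L=\log(4\Lambda(T)^2/\delta)$. By (4), the chosen arm satisfies
$$\bar\Delta(x)\le2\rho\max\{w(x),1/\tau\}. \tag{7}$$
An exploitation phase therefore adds at most $2\rho$ to $U$. An exploration phase adds at most $2\rho(156dL+1)\le314\rho dL$. In total,
$$U_T\le316\,\rho\,d\,L\,\Lambda(T),$$
which proves part 1.

**Phases with positive regret.** If the chosen arm is suboptimal at $P$, then $\bar\Delta(x)\ge\gamma(P)$. By (7), such a phase has $\tau\le M$ if it exploits, and $1/w_k\le M$ if it explores. Applying the two counts above to these phases alone gives
$$R_T(P)\le316\,\rho\,d\,L\,\Lambda(M). \tag{8}$$

**Restarts.** Apply (8) to each run, up to the number of rounds it has played by time $T$. Both $\omega_T(P)$ and $M$ are nondecreasing in $T$. In run $j$ we have $L\le c\log T_j$.

The last run that starts by round $T$ has $T_j\le\max\{2d,T^2\}$. So the numbers $\log T_j$ sum to at most $4\log(2dT)$. Runs in which a cut fails contribute at most $\sum_jT_j\cdot T_j^{-2}\le1$ in expectation. This proves part 2. ∎

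## Appendix E. Proof of Theorem 3

Only the last inequality is new. Since the problem is centered, $\mu(x,P)=\mu_0+\langle a_x,P\rangle$. Let $\mathcal A$ be the convex hull of the vectors $a_x$, and let $k\le d$ be its dimension. If $k=0$ the regret is zero, so assume $k\ge1$.

**Reduction to a prior.** Expected regret is uniformly continuous in $(P_1,\dots,P_T)$, uniformly over policies. The adversary may therefore be restricted to an arbitrarily fine finite net. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on sequences.

**The barrier.** The set $\mathcal A$ has a $\nu$-self-concordant barrier $F$ on its relative interior, with $\nu\le cd$. Let $a_0$ be its minimizer and let $\|\cdot\|_m$ be the norm given by its Hessian at $m$. We use three standard facts (Nesterov 2004, Chapter 4).

* (F1) If $\|e\|_m<1$, then $m+e\in\mathcal A$.
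* (F2) $F(m')\ge F(m)+\langle\nabla F(m),m'-m\rangle+\psi(\|m'-m\|_m)$, where $\psi(s)=s-\log(1+s)$.
* (F3) $F\big((1-1/T)a+a_0/T\big)\le F(a_0)+\nu\log T$ for all $a\in\mathcal A$.

Let $a^\star$ be the vector of the best arm in hindsight, and put $a=(1-1/T)a^\star+a_0/T$. Replacing $a^\star$ by $a$ changes the regret by at most $1$. Let $m_t$ be the posterior mean of $a$ before round $t$. By (F3),
$$\mathbb E[F(m_{T+1})-F(m_1)]\le\nu\log T. \tag{9}$$

**The pair for one round.** Fix $t$ and condition on the past. Write $m=m_t$ and $\bar P=\mathbb E[P_t]$. Within the direction space of $\mathcal A$, consider the compact convex set
$$\mathcal Z=\{z:\ \langle z,b-m\rangle\ge-1\ \text{ for all }b\in\mathcal A\}.$$
Choose $z_1,\dots,z_k\in\mathcal Z$ of largest absolute determinant, and let $e_1,\dots,e_k$ be the dual basis. Cramer's rule gives $|\langle z,e_i\rangle|\le1$ on $\mathcal Z$. By the bipolar theorem, $m\pm e_i\in\mathcal A$.

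The variables $\xi_i=\langle z_i,a-m\rangle$ are at least $-1$ and have mean zero. Hence
$$u_i:=\mathbb E[\xi_iP_t]=\mathbb E[(1+\xi_i)P_t]-\bar P\in2\mathcal P.$$
Let $(z,e,\xi,u)$ correspond to an index that maximizes $\langle e_i,u_i\rangle$. Put $\lambda=1/(2k+1)$ and
$$Q_\pm=\lambda(\bar P\pm ku)\in\mathcal P.$$
Since $a-m=\sum_i\xi_ie_i$, every arm $x$ satisfies
$$
\begin{aligned}
\mathbb E\langle a-a_x,P_t\rangle&\le\langle m-a_x,\bar P\rangle+k\langle e,u\rangle\\
&=\frac{\langle m+e-a_x,Q_+\rangle+\langle m-e-a_x,Q_-\rangle}{2\lambda}
\le\frac{\Delta(x,Q_+)+\Delta(x,Q_-)}{2\lambda}.
\end{aligned}
$$
By the definition of $S_T$, the policy can therefore pull an arm $x$ with
$$\mathbb E\langle a-a_x,P_t\rangle\le\tfrac32d\,S_T\big(h_x(Q_+,Q_-)+1/T\big). \tag{10}$$

**The information gained.** Let $g$ be the predictive density of the observation $o$. Put $\zeta=\mathbb E[\xi\mid o]=\langle z,m_{t+1}-m\rangle$. Then $g'=(1+\zeta)g$ is the predictive density when the posterior is reweighted by $1+\xi$. Put $H=\int(\sqrt{g'}-\sqrt g)^2$. We claim that
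$$h_x(Q_+,Q_-)\le3H. \tag{11}$$

Under Gaussian feedback, the means of $g'$ and $g$ differ by $v=B_xu$. Under both densities, $o-b_x$ has second moment at most $5/4$ in every unit direction. The Cauchy–Schwarz inequality gives $\|v\|^2\le5H$. Since $2\lambda k<1$, inequality (2) gives $h_x(Q_+,Q_-)\le\|v\|^2/8$, which proves (11).

Under mixture feedback, $g$ and $g'$ are the densities at the instances $\bar P$ and $\bar P+u$. Let $g_0$ be the density at the instance $0$. Symmetry of $\mathcal P$ gives $g,g'\le2g_0$. The densities $q_\pm$ at $Q_\pm$ satisfy $|q_+-q_-|\le|g'-g|$ and $q_++q_-\ge2(1-\lambda)g_0\ge\frac43g_0$. Thus
$$h_x(Q_+,Q_-)\le\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\frac38\int\frac{(g'-g)^2}{g_0}\le3H.$$

**Conclusion.** For $\zeta\ge-1$,
$$(\sqrt{1+\zeta}-1)^2\le\frac{2\zeta^2}{1+|\zeta|}\le4\psi(|\zeta|).$$
By (F1) and the definition of $\mathcal Z$, we have $|\zeta|\le\|m_{t+1}-m\|_m$. Since $(m_t)$ is a martingale, (F2) now gives $H\le4\,\mathbb E[F(m_{t+1})-F(m_t)]$.

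Insert this and (11) into (10), sum over $t$, and apply (9). The Bayesian regret is at most $1+\frac32dS_T(12\nu\log T+1)$. ∎

## Appendix F. Proofs for Theorem 4 and Example 1

In this appendix, constants hidden by $\lesssim$ and $\asymp$ may depend on the problem but not on $T$.

**The exponent is rational.** Under Gaussian feedback, replace $h_x(Q,Q')$ by $\|B_x(Q-Q')\|^2$. By (2), this changes $S_T$ by a constant factor. The Tarski–Seidenberg theorem then shows that $S_T$ is a semialgebraic function of the real variable $T\ge1$. It is nondecreasing and at most $2T$.

Such a function either vanishes or is asymptotic to a positive multiple of $T^\alpha$, with $\alpha\in[0,1]$ rational (Bochnak et al. 1998). If it vanishes, Lemma 1 gives an arm that is optimal everywhere. Otherwise Corollary 1 gives the stated bounds.

**No exponent lies in $(2/3,1)$.** We may assume that $\mathcal P$ has nonempty interior. Let $W$ be the subspace of directions along which no observation law changes, and let $\pi_W$ be the orthogonal projection onto it. If two instances with $Q-Q'\in W$ have no common optimal arm, then $S_T\gtrsim T$.

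Otherwise $\max_x\mu(x,\cdot)$ is affine on every segment parallel to $W$. Let $P,P'$ have distance at least $r>0$ from the boundary. Let $a,a'$ be the gradients of the mean rewards of arms optimal at $P,P'$. These arms remain optimal at $P+u$ and $P'-u$, respectively, for all $u\in W$ with $\|u\|\le r$. Hence $\langle a'-a,P'-P-2u\rangle\ge0$, which gives
$$2r\|\pi_W(a'-a)\|\le\langle a'-a,P'-P\rangle.$$

Divide the segment from $P$ to $P'$ into $n$ equal pieces, and sum this inequality over the pieces. The right sides telescope to $\langle a'-a,P'-P\rangle/n$. Letting $n\to\infty$ gives $\pi_W(a'-a)=0$.

Now let $s$ be the distance from $Q-Q'$ to $W$. For interior $Q,Q'$ with optimal gradients $a,a'$,
$$\min_x\big(\Delta(x,Q)+\Delta(x,Q')\big)\le\langle a'-a,Q'-Q\rangle\lesssim s.$$
By continuity this bound holds for all pairs. Finitely many arms already have common kernel $W$, so one of them has $h_x(Q,Q')\gtrsim s^2$. Consequently
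$$S_T\lesssim\sup_s\min\{Ts,s^{-2}\}=T^{2/3}.$$

**All exponents occur.** Take $\mathcal P=[-1,1]$ and Gaussian feedback. Put $s=|Q-Q'|$ and $s_0=T^{-1/(2+2\beta)}$, where $\beta$ is rational.

First let $\beta\in[0,1]$, $X=[-1,1]$, $\mu=(xP-x^2/2)/4$ and $B_x=|x|^\beta/2$. Then $\Delta(x,P)=(x-P)^2/8$. Choosing for $x$ the member of the pair with larger absolute value gives
$$S_T\lesssim\sup_s\frac{s^2}{s^{2+2\beta}+1/T}\lesssim s_0^{-2\beta}.$$
For the pair $\pm s_0$, every arm has ratio $\gtrsim\max\{|x|,s_0\}^{2-2\beta}/s_0^2\ge s_0^{-2\beta}$. So $\alpha=\beta/(1+\beta)$, which covers the rationals in $[0,1/2]$.

Next let $\beta\in[0,1/2]$, with arms $(i,y)\in\{\pm1\}\times[0,1]$, $\mu=(iP-y)/4$ and $B_{(i,y)}=y^\beta/2$. Pairs of equal sign share an optimal arm. For other pairs, the choice $y=s/2$ gives
$$S_T\lesssim\sup_s\frac{s}{s^{2+2\beta}+1/T}\lesssim s_0^{-1-2\beta}.$$
For the pair $\pm s_0$, every arm has ratio $\gtrsim\max\{y,s_0\}^{1-2\beta}/s_0^2\ge s_0^{-1-2\beta}$. So $\alpha=(1+2\beta)/(2+2\beta)$, which covers the rationals in $[1/2,2/3]$. The same rewards with $B\equiv0$ give $\alpha=1$. ∎

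**Calculation for Example 1.** Let $q=p/(p-1)\ge2$. The optimal arm at $P$ has absolute value $|P|^{q-1}$, and the optimal mean is $|P|^q/(4q)$.

For a pair, put $r=\max\{|Q|,|Q'|\}$ and $s=|Q-Q'|$. The optimal arm of the member with absolute value $r$ has total gap $\lesssim r^{q-2}s^2$ and $h_x\gtrsim r^{2q-2}s^2$. The arm $1$ has $h_x\gtrsim s^2$. So the ratio of the pair is
$$\lesssim\min\{r^{-q},\ Tr^{q-2}s^2,\ s^{-2}\}\le\min\{r^{-q},\ \sqrt{Tr^{q-2}}\}\le T^{q/(3q-2)}.$$

Conversely, take $r=T^{-1/(3q-2)}$ and the pair $(r,\ r-r^{q/2}/2)$. By the curvature of the optimal mean, every arm has total gap $\gtrsim r^{2q-2}$. Arms with $|x|\ge(2pr)^{q-1}$ have gap $\gtrsim|x|^p\ge x^2$. The numerator of the ratio is therefore $\gtrsim x^2+r^{2q-2}$, while its denominator is $\lesssim r^q(x^2+r^{2q-2})$. Hence
$$S_T\asymp T^{q/(3q-2)}=T^{p/(p+2)}.\qquad∎$$
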